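# MULTIPLIER SELECTION IN DISTRIBUTED STOCHASTIC APPROXIMATION WITH LOCAL PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Boyle–Dykstra–Han scheme of Shah and Borkar, the fast variables encode Lagrange multipliers for the agents' constraints. We ask which multiplier the scheme picks when there are many. For stepsizes $a_k=k^{-\alpha}$ and $b_k=k^{-\beta}$, the answer changes at $\alpha+\beta=1$. If $\alpha+\beta\le1$, the noise drives the multiplier to solve a variational inequality for the curvature of the constraints, which in basic cases is a problem of optimal experimental design. If $\alpha+\beta>1$, the multiplier freezes at a point that depends on the start. If $\alpha/2+\beta>1$, every redundant active constraint almost surely keeps a positive multiplier. These regimes govern whether iterate averaging is as accurate as it would be with exact projections.

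**Key words** distributed algorithms; stochastic approximation; Dykstra's algorithm; Lagrange multipliers; optimal design

## 1 Introduction

The Boyle–Dykstra–Han algorithm [3, 4] projects a point onto an intersection of convex sets using only projections onto the individual sets. Phade and Borkar [2] adapted it to networks. Shah and Borkar [1] then ran it as the fast component of a stochastic approximation (SA) scheme, which they called DSA-BDH. Each agent stores a correction vector, which represents its share of the force that the constraints exert at the solution.

The agents know only their own constraints. Their sets may therefore be tangent, or one may make another redundant. The shares are then undetermined, and the fast iteration has a whole polytope of equilibria. We ask where in this polytope it ends up. The choice does not change the limit point of the scheme. It does change the fluctuations, because the curvature of each constraint is felt in proportion to its multiplier.

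**Relevant literature:** Classical two time scale theory [5] assumes a unique fast equilibrium. The extension [6] allows several, but describes the limit by a set-valued dynamics. Liu et al. [7] prove that a stochastic primal–dual method converges to some random Karush–Kuhn–Tucker (KKT) point when multipliers are not unique. Duchi and Ruan [8] identify the optimal covariance for constrained stochastic optimization, and Davis, Drusvyatskiy and Jiang [9] attain it by averaged SA with exact projections. Huang, Pu and Nedić [10] study distributed schemes based on Robinson's normal map [11], with a constraint or regularizer common to all agents.

That noise creates a slow drift along a manifold of equilibria is an established idea, see Katzenberger [12], Blanc et al. [13], and Li, Wang and Arora [14]. In [14], as here, a Lyapunov equation gives the drift, and isotropic noise produces a log-determinant. These works treat smooth primal dynamics over finite rescaled horizons. A deterministic form of multiplier selection is the attraction of Newton's method to critical multipliers [15].

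**Contributions:** We prove almost sure selection of a unique curvature matrix, independent of the network weights and the initial state. Uniqueness comes from a monotonicity property that needs no potential function (Lemma 10). The selected multiplier can lie on the boundary of the polytope, where the projections are not differentiable, so we work with distance inequalities in the manner of Bénilan and Brezis [16]. We show that the condition $\sum a_kb_k=\infty$ for selection is sharp. The square-summable stepsizes of [1] always violate it. Finally, we obtain a central limit theorem that needs no linear independence between the constraints of different agents. To our knowledge these results are new.

Section 2 describes the scheme. Section 3 states and proves the results, using a bound on the iterates that is proved in Section 4. Section 5 gives two examples.

### 1.1 Notation

For a stacked vector $u=(u^1,\dots,u^N)\in(\mathbb R^n)^N$, let $\langle u\rangle=N^{-1}\sum_iu^i$ and $u^\perp=u-\langle u\rangle$. Here a vector of $\mathbb R^n$ is identified with its $N$-fold copy. We use the inner product $u\cdot w=N^{-1}\sum_i(u^i)^Tw^i$, so this identification preserves norms.

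The constants $c,C>0$, and those implicit in $O(\cdot)$, are deterministic. The symbol $O_{as}(\cdot)$ allows an almost surely finite random constant. The normal cone to a convex set $\mathcal S$ is $N_{\mathcal S}$.

## 2 Background

### 2.1 Set-up

Agent $i$ has a set $\mathcal X_i\subset\mathbb R^n$ with projection $P^i$, and a map $h^i:\mathbb R^n\to\mathbb R^n$. Put $\mathcal X=\bigcap_i\mathcal X_i$ and $H=N^{-1}\sum_ih^i$. The maps $\mathbf P$ and $h$ apply $P^i$ and $h^i$ componentwise. The weight matrix $Q$ acts on stacked vectors as $Q\otimes I_n$.

**Assumption 1:**

i) The $\mathcal X_i$ are compact and convex, and $\mathcal X$ has an interior point.

ii) $Q$ is doubly stochastic and $\chi:=\|Q-\mathbf 1\mathbf 1^T/N\|<1$.

### 2.2 The algorithm

Fix $\theta\in\{0,1\}$. Start at a time $k_0\ge2$ from deterministic $y_{k_0},z_{k_0}$, with $\langle z_{k_0}\rangle=0$ and $x_{k_0-1}=0$. The fast and slow steps are

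$$p_k=\mathbf P(y_k+z_k),\qquad x_k=Q(x_{k-1}+p_k)-p_k,\qquad z_{k+1}=z_k+b_kx_k,\tag{1}$$

$$y_{k+1}=Qy_k+a_k\big(p_k-y_k+h(q_k)+M_{k+1}\big),\qquad q_k=(1-\theta)y_k+\theta p_k.\tag{2}$$

For $\theta=0$ this is DSA-BDH [1, Algorithm 3]. For $\theta=1$ the oracle is called at the projected point, as in normal map methods [10, 11].

**Assumption 2:**

i) The $h^i$ are $L$-Lipschitz, $H$ is $C^2$, and $(H(u)-H(w))^T(u-w)\le-\kappa\|u-w\|^2$ for some $\kappa>0$.

ii) The $M_k$ are uniformly bounded martingale differences for a filtration $(\mathcal F_k)$. The conditional covariance of $\langle M_{k+1}\rangle$ is $\Sigma(q_k)$, where $\Sigma(\cdot)$ is continuous and positive definite.

iii) $a_k=k^{-\alpha}$ and $b_k=k^{-\beta}$, with $1/2<\alpha<1$ and $0<\beta<\alpha$.

There is a unique $y^*$ such that

$$\nu:=y^*-p^*=H(q^*),\qquad\text{where } p^*=P_{\mathcal X}(y^*),\quad q^*=(1-\theta)y^*+\theta p^*.$$

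For $\theta=0$, it is the zero of the strongly monotone map $I-P_{\mathcal X}-H$. For $\theta=1$, the point $p^*$ is the unique solution of $H(p^*)\in N_{\mathcal X}(p^*)$.

*Remark 1.* Theorem 11 in the arXiv version of [1], which is also asserted there for DSA-BDH, places the limit of $y_k$ in $\mathcal X$. This needs correction. If $\mathcal X_i=[-1,1]$, $h^i(u)=2-u$ and $\theta=0$, then Theorem 2 below gives $y_k\to3/2$. The choice $\theta=1$, with output $p_k$, solves the intended problem. This is why we treat both choices.

### 2.3 Multipliers and curvature

**Assumption 3:**

i) Near $p^*$, $\mathcal X_i=\{u:g_j(u)\le0,\ j\in\mathcal A_i\}$. The index sets $\mathcal A_i$ are finite, disjoint and possibly empty. The $g_j$ are convex and $C^3$, with $g_j(p^*)=0$.

ii) For each $i$ separately, the vectors $v_j=\nabla g_j(p^*)$, $j\in\mathcal A_i$, are linearly independent.

iii) The multiplier set $\mathcal L=\{\lambda\ge0:\sum_j\lambda_jv_j=\nu\}$ contains a vector with all entries positive.

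The set $\mathcal L$ is a compact polytope, since $v_j^T(p^*-u)>0$ for every $j$ when $u$ is interior to $\mathcal X$. Put $\mathcal L_0=\{d:\sum_jd_jv_j=0\}$, and define

$$(\Phi\lambda)^i=N\sum_{j\in\mathcal A_i}\lambda_jv_j,\qquad z(\lambda)=\Phi\lambda-\nu,\qquad \lambda^TG\mu=\Phi\lambda\cdot\Phi\mu .$$

The matrix $G$ is positive definite and block diagonal over the $\mathcal A_i$. For every $\lambda\in\mathcal L$ we have $\langle z(\lambda)\rangle=0$ and $\mathbf P(y^*+z(\lambda))=p^*$. Thus each $z(\lambda)$ is an equilibrium of (1) at $y=y^*$.

Let $\Pi$ be the orthogonal projector onto $\mathcal T=\{u:v_j^Tu=0\ \forall j\}$. Put $S_j=\nabla^2g_j(p^*)$, $B=-\nabla H(q^*)$ and $\Sigma=\Sigma(q^*)$. The *curvature* of a multiplier $\lambda$ is

$$A(\lambda)=\Pi\Big(\sum_j\lambda_jS_j\Big)\Pi\succeq0 .$$

The following matrices depend on $\lambda$ only through $A=A(\lambda)$, and we use either as their argument:

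$$J=(I+A)^{-1}\Pi,\qquad D=I-J+B\big((1-\theta)I+\theta J\big),\qquad K=\Pi B\Pi+A,$$

$$D\Omega+\Omega D^T=\Sigma,\qquad \Gamma=J\Omega J.\tag{3}$$

The eigenvalues of $D$ have positive real parts. For $\theta=0$ this follows from $D+D^T\succ0$. For $\theta=1$, the matrix $D$ is the identity on $\mathcal T^\perp$ and $\Pi D=KJ$. On $\mathcal T$, the block $KJ$ is similar to $J^{1/2}KJ^{1/2}$, whose symmetric part is positive definite. Hence (3) has a unique solution $\Omega\succ0$, smooth in $A$, and $\Gamma$ is positive definite on $\mathcal T$.

We use two standard results.

- *Hoffman's bound* [17]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints.
- *The martingale central limit theorem* [18, Corollary 3.1]: if uniformly bounded martingale differences have conditional covariances converging a.s. to a random matrix $S$, then their normalized sums converge in law to the normal mixture $\mathcal N(0,S)$.

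The intuition for what follows is simple. Iteration (1) descends a dual function that is constant on $z(\mathcal L)$ when $y=y^*$. An error $\delta$ in $y$ tilts this function by about $\frac12\delta^TJ(\lambda)\delta$. The noise keeps the covariance of $\delta$ near $a_k\Omega$, so the multiplier moves by order $a_kb_k$ at step $k$.

## 3 Convergence proof

Assumptions 1–3 are in force from now on.

**Theorem 2.** *There is an adapted sequence $\lambda_k\in\mathcal L$ such that*

$$\|y_k-y^*\|+\|p_k-p^*\|+\|z_k-z(\lambda_k)\|=O_{as}\big(\sqrt{a_k\log k}\big).$$

The main results describe $\lambda_k$. Put $\tau_k=\sum_{k_0\le l<k}a_lb_l$, and let $\lambda(t)=\lambda_k$ on $[\tau_k,\tau_{k+1})$.

**Theorem 3 (Selection).** *Let $\alpha+\beta\le1$.*

*(i) Almost surely, every sequence of shifts $\lambda(\tau_m+\cdot)$ with $m\to\infty$ has a subsequence converging locally uniformly to a solution of*

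$$G\dot\ell\in f(\ell)-N_{\mathcal L}(\ell),\qquad f_j(\ell)=\tfrac12\operatorname{tr}\big(S_j\Gamma(\ell)\big).\tag{4}$$

*(ii) Suppose that $\theta=0$, or that $B$ is symmetric, or that $A(\mathcal L)$ has a greatest element in the semidefinite order. Then exactly one $A_\star\in A(\mathcal L)$ satisfies*

$$\operatorname{tr}\big[(A-A_\star)\Gamma(A_\star)\big]\le0\qquad\text{for all }A\in A(\mathcal L),\tag{5}$$

*and $A(\lambda_k)\to A_\star$ a.s. If there is a greatest element, it equals $A_\star$.*

**Theorem 4 (Freezing).** *Let $\alpha+\beta>1$.*

*(i) The sequence $\lambda_k$ converges a.s. to a random $\lambda_\infty\in\mathcal L$.*

*(ii) Take any $\mu\in\mathcal L$. If $z_{k_0}=z(\mu)$, $y_{k_0}^\perp=0$ and $\|y_{k_0}-y^*\|^2\le a_{k_0}$, then $\mathbb E\|\lambda_\infty-\mu\|^2\le Ck_0^{1-\alpha-\beta}$, with $C$ independent of $k_0$ and $\mu$.*

*(iii) If $\alpha/2+\beta>1$, then from any start all entries of $\lambda_\infty$ are a.s. positive.*

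**Theorem 5 (Averaging).** *Let $(1-\alpha)/2<\beta<2\alpha-1$. Suppose that $A(\lambda_k)\to A_\infty$ a.s., as in Theorem 3(ii) or Theorem 4. Let $R=JD^{-1}$, evaluated at $A_\infty$. Then for each agent $i$,*

$$\frac1{\sqrt m}\sum_{k_0\le k<m}(p_k^i-p^*)\ \Longrightarrow\ \mathcal N(0,R\Sigma R^T).$$

*The limit is a normal mixture if $A_\infty$ is random. For $\theta=1$, $R$ is the pseudoinverse $K^\dagger$.*

*Outline of the analysis:* A Lyapunov function first gives the rate in Theorem 2. We then expand the distance from the fast variable to each of its equilibria to second order. Parts A, B and C derive Theorems 3, 4 and 5 from these expansions.

Translate coordinates so that $p^*=0$ and $y^*=\nu$. Each $x_k$ has average zero, and $I-Q$ is invertible on such vectors. Put $s_k=(I-Q)^{-1}Qx_{k-1}$ and $\zeta_k=z_k+b_ks_k$. Then (1) gives $x_k=s_k-p_k^\perp-s_{k+1}$ and

$$s_{k+1}=Q(s_k-p_k^\perp),\qquad \zeta_{k+1}=\zeta_k-b_kp_k^\perp+(b_{k+1}-b_k)s_{k+1}.\tag{6}$$

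Theorem 12 in Section 4 shows that $y_k,\zeta_k,s_k$ are $O(1)$ and that $y_k^\perp=O(a_k)$. In particular, the last term of (6) is $O(b_k/k)$.

We need some local facts about $\mathbf P$. Let $r$ range over a bounded set, and put $p=\mathbf P(r)$ and $\delta=\langle r\rangle-\nu$. If $\|p\|\le\varepsilon_0$, for a small fixed $\varepsilon_0$, then Assumption 3 gives a bounded vector $\hat\lambda\ge0$ satisfying the KKT conditions

$$r^i=p^i+N\sum_{j\in\mathcal A_i}\hat\lambda_j\nabla g_j(p^i),\qquad \gamma_j:=-g_j(p^i)\ge0,\qquad \hat\lambda_j\gamma_j=0\quad(j\in\mathcal A_i).\tag{7}$$

If $\|p\|>\varepsilon_0$, set $\gamma=0$. Let $\Psi(r)=\max\{r\cdot u-\frac12\|u\|^2:u\in\prod_i\mathcal X_i\}$. Its gradient is the nonexpansive map $\mathbf P$. The next lemma is proved in the appendix.

**Lemma 6.** *(a) We have $\operatorname{dist}(r,\Phi\mathcal L)\le C(\|\delta\|+\|p\|)$ and $\frac12\|p\|^2\le\Psi(r)\le C\|p\|^2$.*

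*(b) For every $d$, $\ p\cdot\Phi d=-d^T\gamma+O(\|d\|\|p\|^2)$.*

*(c) Let $\lambda,\mu\in\mathcal L$ and $J=J(\lambda)$. Suppose that $\|\delta\|+\|p\|+\|r-\Phi\lambda\|=O(\rho)$ with $\rho=O(1)$, and put $\omega=\|p^\perp\|+\|\gamma\|+\rho^2$. Then $\omega=O(\rho)$, $\ p=J\delta+O(\omega)$, and*

$$p\cdot\Phi(\lambda-\mu)=\mu^T\gamma-\tfrac12\delta^TJ\big(A(\lambda)-A(\mu)\big)J\delta+O(\rho\omega).$$

Put $\delta_k=\langle y_k\rangle-\nu$, $\ r_k=y_k+z_k$, $\ \tilde r_k=\langle y_k\rangle+\zeta_k$ and $\tilde p_k=\mathbf P(\tilde r_k)$. Both $\tilde r_k-r_k$ and $\tilde p_k-p_k$ are $O(\eta_k)$, where $\eta_k=b_k\|s_k\|+a_k$.

**Lemma 7.** *For suitable $\theta'\in(0,1)$ and $\varepsilon_1>0$, the sequence*

$$V_k=\theta'\Psi(\tilde r_k)+\tfrac12(1-\theta')\|\delta_k\|^2+\varepsilon_1b_k\|s_k\|^2$$

*satisfies, beyond a deterministic index,*

$$V_{k+1}\le(1-ca_k)V_k-cb_k\|p_k^\perp\|^2+a_k\xi_{k+1}+Ca_k^2,\tag{8}$$

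*where $\xi_{k+1}$ is a martingale difference with $|\xi_{k+1}|\le C\sqrt{V_k}$.*

*Proof.* Choose $\theta'$ with $L^2(\theta-\theta')^2\le\kappa(1-\theta')$. Write $u=\langle\tilde p_k\rangle$, $\ e=\delta_k-u$ and $w=u+(1-\theta)e$. Averaging (2) gives $\delta_{k+1}=\delta_k+a_k(Y_k+\langle M_{k+1}\rangle)$, where

$$Y_k=-e+H(q^*+w)-H(q^*)+O(\|\tilde p_k^\perp\|+\eta_k).$$

The gradient of $V_k$ with respect to $\delta_k$ is $d=u+(1-\theta')e=w+(\theta-\theta')e$. By the choice of $\theta'$,

$$d^T\big(-e+H(q^*+w)-H(q^*)\big)\le-u^Te-\tfrac12(1-\theta')\|e\|^2-\tfrac12\kappa\|w\|^2 .$$

For $\mu\in\mathcal L$ we have $\mathbf P(\Phi\mu)=0$. Firm nonexpansiveness therefore gives

$$\|u\|^2\le\|\tilde p_k\|^2\le\tilde p_k\cdot(\tilde r_k-\Phi\mu)=u^T\delta_k+\tilde p_k^\perp\cdot(\tilde r_k-\Phi\mu).$$

By Lemma 6(a), $-u^Te\le C\|\tilde p_k^\perp\|(\|\delta_k\|+\|\tilde p_k\|)$. Young's inequality now yields

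$$d^TY_k\le-c(\|\delta_k\|^2+\|\tilde p_k\|^2)+C(\|p_k^\perp\|^2+\eta_k^2).$$

For large $k$, the increment $\Delta=\zeta_{k+1}-\zeta_k$ and the vector $s_{k+1}$ in (6) satisfy

$$\tilde p_k^\perp\cdot\Delta+\tfrac12\|\Delta\|^2\le-\tfrac12b_k\|p_k^\perp\|^2+Cb_k\eta_k^2,\qquad \|s_{k+1}\|^2\le\chi\|s_k\|^2+C\|p_k^\perp\|^2 .$$

Combine these bounds using $\Psi(r+r')\le\Psi(r)+\mathbf P(r)\cdot r'+\frac12\|r'\|^2$. The positive multiples of $\|p_k^\perp\|^2$ are absorbed if $\varepsilon_1$ is small, because $a_k=o(b_k)$. The terms in $\eta_k^2$ are $O(b_k^3\|s_k\|^2+a_k^2)$, and their first part is absorbed by $-\varepsilon_1(1-\chi)b_k\|s_k\|^2$. Lemma 6(a) then gives (8), with $\xi_{k+1}=d^T\langle M_{k+1}\rangle$. ∎

**Proof of Theorem 2:** Let $U_k=V_k/a_k$. We have $a_k/a_{k+1}=1+o(a_k)$ and $\xi_{k+1}^2\le Ca_kU_k$. For a small fixed $t>0$, (8) and Hoeffding's lemma give

$$\mathbb E[e^{tU_{k+1}}\mid\mathcal F_k]\le\exp\big(t(1-ca_k)U_k+Ca_k\big).$$

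By Jensen's inequality, $\log\mathbb Ee^{tU_{k+1}}\le(1-ca_k)\log\mathbb Ee^{tU_k}+Ca_k$. Hence $\mathbb Ee^{tU_k}$ is bounded. Put $\rho_k^2=V_k+a_k$. The Borel–Cantelli lemma, and summation of the expectation of (8), give

$$\mathbb E\rho_k^2\le Ca_k,\qquad \rho_k^2\le Ca_k\log k\ \text{ eventually a.s.},\qquad \sum_kb_k\|p_k^\perp\|^2<\infty\ \text{ a.s.}\tag{9}$$

Define $\lambda_k$ by letting $z(\lambda_k)$ be the point of $z(\mathcal L)$ nearest to $\zeta_k$. By Lemma 6(a), the vectors $\delta_k$, $\ p_k$, $\ \sqrt{b_k}s_k$, $\ \zeta_k-z(\lambda_k)$ and $r_k-\Phi\lambda_k$ are all $O(\rho_k)$. The theorem follows. ∎

We may now apply Lemma 6 with $r=r_k$, $\lambda=\lambda_k$ and $\rho=\rho_k$. This defines $\gamma_k$ and $\omega_k$, and also $\hat\lambda_k$ for large $k$. Write $A_k,J_k,D_k$ for the matrices at $\lambda_k$.

**Lemma 8.** *For $\mu\in\mathcal L$ and $d\in\mathcal L_0$,*

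$$\tfrac12\|\zeta_{k+1}-z(\mu)\|^2-\tfrac12\|\zeta_k-z(\mu)\|^2=b_k\Big[\tfrac12\delta_k^TJ_k(A_k-A(\mu))J_k\delta_k-\mu^T\gamma_k+O(\rho_k\omega_k+k^{-1})\Big],\tag{10}$$

$$(\zeta_{k+1}-\zeta_k)\cdot\Phi d=b_kd^T\gamma_k+O(b_k\rho_k^2\|d\|),\tag{11}$$

$$a_k^{-1}(\delta_{k+1}-\delta_k)=-D_k\delta_k+\langle M_{k+1}\rangle+O(\omega_k),\tag{12}$$

$$a_k^{-1}(\delta_{k+1}\delta_{k+1}^T-\delta_k\delta_k^T)=-D_k\delta_k\delta_k^T-\delta_k\delta_k^TD_k^T+a_k\Sigma(q_k)+\Xi_{k+1}+O(\rho_k\omega_k),\tag{13}$$

*where $\Xi_{k+1}=O(\rho_k)$ is a martingale difference.*

*Proof.* Since $\Phi(\lambda_k-\mu)$ has average zero,

$$p_k^\perp\cdot(\zeta_k-z(\mu))=p_k\cdot\Phi(\lambda_k-\mu)+O(\rho_k\|p_k^\perp\|).$$

Thus (10) follows from (6) and Lemma 6(c). Similarly, (11) follows from Lemma 6(b), since $k^{-1}\le\rho_k^2$.

For (12), insert $p_k=J_k\delta_k+O(\omega_k)$ and $y_k^\perp=O(a_k)=O(\omega_k)$ into (2), and expand $H$ at $q^*$. For (13), expand the outer product of $\delta_{k+1}=\delta_k+a_k(Y_k+\langle M_{k+1}\rangle)$. Collect its centered terms in $a_k\Xi_{k+1}$, and use $Y_k=O(\rho_k)$. ∎

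**Lemma 9.** *For $l\ge m$, with sums over $m\le k<l$,*

$$\|\zeta_l-\zeta_m\|^2+\|\lambda_l-\lambda_m\|^2\le C\rho_m^2+C\sum b_k\rho_k^2,\tag{14}$$

$$\sum b_k\|\gamma_k\|\le C\|\zeta_l-\zeta_m\|+C\sum b_k\rho_k^2 .\tag{15}$$

*With sums over $m\le k<2m$,*

$$\sum b_k\mathbb E(\|\gamma_k\|+\rho_k^2)\le C\big(\sqrt{ma_mb_m}+ma_mb_m\big),\qquad\sum\mathbb E\omega_k\le Cma_m/\sqrt{b_m}.\tag{16}$$

*Proof.* For (14), sum (10) with $\mu=\lambda_m$, and use that projection onto $z(\mathcal L)$ is nonexpansive. For (15), sum (10) with a strictly positive $\mu$. These two bounds and (9) give the first part of (16).

Summing the expectation of (8) over $m\le k<2m$ gives $\sum\mathbb E\|p_k^\perp\|^2\le Cma_m^2/b_m$. The second part of (16) follows from this, the first part, the Cauchy–Schwarz inequality and $ma_m\ge1$. ∎

We also need a bound for martingale differences $\Xi_{k+1}=O(\rho_k)$. By (9), multiplying them by the indicator of $\{\rho_k^2\le Ca_k\log k\}$ a.s. changes only finitely many terms. Hence, for deterministic weights $u_k$ and endpoints $l(m)$, the maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma give

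$$\max_{l\le l(m)}\Big\|\sum_{m\le k<l}u_k\Xi_{k+1}\Big\|^2=O_{as}\Big(\log m\sum_{m\le k<l(m)}u_k^2a_k\log k\Big).\tag{17}$$

### A. Selection

**Proof of Theorem 3(i):** Fix $T>0$. Sums run over $m\le k<l$, where $\tau_l-\tau_m\le T$. The symbol $o(1)$ means a.s. convergence to zero as $m\to\infty$, uniformly in such $l$.

If $X_k=O(\rho_k^2)$, then summation by parts and (9) give $\sum(b_k/a_k)(X_{k+1}-X_k)=o(1)$. Indeed, $b_k\log k\to0$ and $b_kk^{-1}\log k$ is summable. Also, the martingale sums in (17) with $u_k=b_k$ are $o(1)$. Multiplying (8) by $b_k/a_k$ and summing, we get

$$\sum b_k\rho_k^2\le C(\tau_l-\tau_m)+o(1).\tag{18}$$

By (15), $\sum b_k\|\gamma_k\|$ is therefore a.s. bounded. By (9), (18) and the Cauchy–Schwarz inequality, $\sum b_k\rho_k\|p_k^\perp\|=o(1)$. As $\rho_k\to0$, we conclude that $\sum b_k\rho_k\omega_k=o(1)$. Multiplying (13) by $b_k$ and summing now gives

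$$\sum b_k\big(D_k\delta_k\delta_k^T+\delta_k\delta_k^TD_k^T\big)=(\tau_l-\tau_m)\Sigma+o(1).\tag{19}$$

Let $\mathcal C_m(t)$ be the sum of $b_k\delta_k\delta_k^T$ over those $k\ge m$ with $\tau_{k+1}\le\tau_m+t$. By (14) and (18), the functions $\lambda(\tau_m+\cdot)$ and $\mathcal C_m$ are asymptotically equicontinuous. Along a subsequence, they converge locally uniformly to a continuous $\ell$ and a Lipschitz $\mathcal C$.

Each $\mathcal C_m$ is increasing in the semidefinite order, so their variations are locally uniformly bounded. We can thus pass to the limit in (19), obtaining $D(\ell)\dot{\mathcal C}+\dot{\mathcal C}D(\ell)^T=\Sigma$ almost everywhere. Hence $\dot{\mathcal C}=\Omega(\ell)$.

Now sum (10), drop the term $-\mu^T\gamma_k\le0$, and pass to the limit. With $\|\mu\|_G^2=\mu^TG\mu$, we get, for all $\mu\in\mathcal L$ and $s\le t$,

$$\tfrac12\|\ell(t)-\mu\|_G^2-\tfrac12\|\ell(s)-\mu\|_G^2\le\int_s^tf(\ell)^T(\ell-\mu).$$

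Taking $\mu=\ell(s)$ shows that $M=\max_{[s,t]}\|\ell-\ell(s)\|_G$ satisfies $M^2\le CM(t-s)$. So $\ell$ is Lipschitz. At its points of differentiability, $(f(\ell)-G\dot\ell)^T(\ell-\mu)\ge0$ for all $\mu\in\mathcal L$. This is (4). ∎

The field $f$ need not be a gradient. The following lemma takes the place of a potential.

**Lemma 10.** *If $\theta=0$, or if $B$ is symmetric, then for $A,A'\in A(\mathcal L)$,*

$$\operatorname{tr}\big[(A-A')(\Gamma(A)-\Gamma(A'))\big]\le-c\|A-A'\|^2 .$$

*Proof.* Let dots denote derivatives in a nonzero symmetric direction $\dot A$ supported on $\mathcal T$. By compactness and integration along segments, it suffices to show that $\operatorname{tr}(\dot A\dot\Gamma)<0$.

*Case $\theta=0$.* Here $\dot D=-\dot J=J\dot AJ$, so

$$\operatorname{tr}(\dot A\dot\Gamma)=-2\operatorname{tr}(\dot AJ\dot A\Gamma)+\operatorname{tr}(\dot D\dot\Omega).$$

The first term is negative. For the second, let the symmetric matrix $Z$ solve $D^TZ+ZD=\dot D$. Differentiating (3) gives $D\dot\Omega+\dot\Omega D^T=-\dot D\Omega-\Omega\dot D$. Hence

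$$\operatorname{tr}(\dot D\dot\Omega)=-2\operatorname{tr}\big(Z\Omega(D^TZ+ZD)\big)=-\operatorname{tr}(Z\Sigma Z)-\operatorname{tr}\big(Z\Omega Z(D+D^T)\big)\le0 .$$

*Case $\theta=1$, $B=B^T$.* Work on $\mathcal T$, where $K$ and $W=I+A$ are positive definite. Since $\Pi D=KJ$, equation (3) gives

$$K\Gamma W+W\Gamma K=\Sigma_{\mathcal T}:=\Pi\Sigma\Pi .$$

Differentiating, we get $K\dot\Gamma W+W\dot\Gamma K=-\dot A\Gamma(K+W)-(K+W)\Gamma\dot A$. The operator $Z\mapsto KZW+WZK$ is self-adjoint and positive definite on symmetric matrices. Let $Z\ne0$ be the preimage of $\dot A$. Then

$$\begin{aligned}\operatorname{tr}(\dot A\dot\Gamma)&=-2\operatorname{tr}\big(Z(K+W)\Gamma(KZW+WZK)\big)\\&=-\operatorname{tr}\big((2K\Gamma K+\Sigma_{\mathcal T})ZWZ\big)-\operatorname{tr}\big((2W\Gamma W+\Sigma_{\mathcal T})ZKZ\big)<0 .\qquad∎\end{aligned}$$

**Proof of Theorem 3(ii):** We first find a solution $A_\star$ of (5) such that

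$$\operatorname{tr}\big[(A-A_\star)\Gamma(A)\big]\le-c\|A-A_\star\|^2\qquad\text{for all }A\in A(\mathcal L).\tag{20}$$

A greatest element satisfies both (5) and (20), because $\Gamma\succeq c\Pi$ and $A(\mathcal L)$ is bounded. In the other two cases, (5) has a solution by Brouwer's theorem, since $\Gamma$ is continuous and $A(\mathcal L)$ is compact and convex. Adding (5) to Lemma 10 gives (20). Any other solution $A$ of (5) makes the left side of (20) nonnegative, so $A_\star$ is unique.

Let $\mathcal L_\star=\{\mu\in\mathcal L:A(\mu)=A_\star\}$. Let $\ell$ solve (4), and let $\mu$ be the point of $\mathcal L_\star$ nearest to $\ell(t)$ in the norm $\|\cdot\|_G$. By (20) and Hoffman's bound,

$$\frac{d}{dt}\operatorname{dist}_G^2(\ell,\mathcal L_\star)\le2f(\ell)^T(\ell-\mu)=\operatorname{tr}\big[(A(\ell)-A_\star)\Gamma(\ell)\big]\le-c\operatorname{dist}_G^2(\ell,\mathcal L_\star).$$

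Every solution is thus within $Ce^{-cT}$ of $\mathcal L_\star$ at time $T$. Apply part (i) to shifts with $\tau_k-\tau_m\to T$. This gives $\limsup_k\operatorname{dist}(\lambda_k,\mathcal L_\star)\le Ce^{-cT}$. Finally, let $T\to\infty$. ∎

In two basic cases, (5) is the optimality condition of a design problem, as in the Kiefer–Wolfowitz equivalence theorem [19].

- Let $\theta=0$, $B=B^T$ and $\Sigma=\sigma^2I$. Then $\Omega=\frac{\sigma^2}2D^{-1}$, and $\operatorname{tr}(\dot A\Gamma)$ is the derivative of $\frac{\sigma^2}2\log\det D$. So $A_\star$ maximizes $\log\det(B+I-J)$, a criterion of D-optimal type.
- Let $\theta=1$ and $B=I$. Then $\Omega=\Sigma/2$, and $\operatorname{tr}(\dot A\Gamma)$ is the derivative of $-\frac12\operatorname{tr}(\Sigma J)$. So $A_\star$ minimizes $\operatorname{tr}(\Sigma(I+A)^{-1}\Pi)$, a weighted A-optimality criterion.

In both cases Lemma 10 supplies the required concavity.

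### B. Freezing

**Proof of Theorem 4:** Now $\sum_kb_k\rho_k^2<\infty$ a.s., so (14) shows that $\lambda_k$ is a Cauchy sequence. This proves (i).

Under the hypotheses of (ii), $\lambda_{k_0}=\mu$ and $V_{k_0}\le Ca_{k_0}$. The constants above depend on the start only through bounds on $\|y_{k_0}\|$, $\|z_{k_0}\|$, $\|y_{k_0}^\perp\|/a_{k_0}$ and $V_{k_0}/a_{k_0}$. Taking expectations in (14), with $m=k_0$ and $l\to\infty$, proves (ii).

For (iii), we show that a vanishing multiplier would suppress the fluctuations of $\delta_k$ in some direction, which the noise forbids. Let $m$ run over powers of two, and put $\epsilon_m=m^{-\epsilon}\sqrt{a_m}$ with $\epsilon>0$ small. Write $u_k\approx u_k'$ if

$$\frac1m\sum_{m\le k<2m}\|u_k-u_k'\|=O_{as}(\epsilon_m).$$

By (9) and (14), each of

$$a_k,\qquad b_ks_k,\qquad \rho_k\|\lambda_k-\lambda_\infty\|,\qquad\sum_{l\ge k}b_l\rho_l^2$$

is $\approx0$. The last of these uses $\alpha/2+\beta>1$. Also $\omega_k\approx0$, by (16), Markov's inequality and the Borel–Cantelli lemma.

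Sum (12) over $m\le k<l$, where $l\le2m$. The left side is $O_{as}(\sqrt{m\log m})$ by summation by parts, and so is the noise by the Azuma–Hoeffding inequality. Since $D(\lambda_\infty)$ is invertible and $\alpha<1$,

$$\max_{l\le2m}\Big\|\frac1m\sum_{m\le k<l}\delta_k\Big\|=O_{as}(\epsilon_m).\tag{21}$$

Suppose that $\mathcal I=\{j:\lambda_{\infty,j}=0\}$ is nonempty. Since $\hat\lambda_k\to\lambda_\infty$, the vector $\gamma_k$ is eventually supported on $\mathcal I$. So is $w_k=\sum_{l\ge k}b_l\gamma_l$. This vector is finite by (15), and its entries are nonnegative and nonincreasing in $k$.

*Step 1: a formula for $u_k:=\hat\lambda_k-\lambda_\infty$.* By (7) and Lemma 6(c), $r_k-\Phi\lambda_\infty\approx\Phi u_k+\Theta\delta_k$, where

$$(\Theta\delta)^i=\Big(I+N\sum_{j\in\mathcal A_i}\lambda_{\infty,j}S_j\Big)J(\lambda_\infty)\delta .$$

Average this relation over the agents. Also take its inner product with $\Phi d$, and use (11) summed from $k$ to infinity. We get

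$$\sum_ju_{k,j}v_j\approx\delta_k-\langle\Theta\delta_k\rangle,\qquad d^TGu_k\approx-d^Tw_k-\Phi d\cdot\Theta\delta_k\quad(d\in\mathcal L_0).$$

The left sides define a linear bijection from the space of vectors $u$ onto $\mathcal T^\perp\times\mathcal L_0^*$, and $\delta-\langle\Theta\delta\rangle\in\mathcal T^\perp$. Consequently there is a matrix $\Lambda$, depending on $\lambda_\infty$, such that

$$u_k\approx\Lambda\delta_k-Ew_k.\tag{22}$$

Here $Ew\in\mathcal L_0$ is defined by $d^TGEw=d^Tw$ for all $d\in\mathcal L_0$.

No row $\Lambda_j$ of $\Lambda$ vanishes. Indeed, $\Theta=0$ on $\mathcal T^\perp$, so the range of $\Lambda$ contains $G^{-1}(v_j^T\xi)_j$ for every $\xi\in\mathbb R^n$. The matrix $G$ is block diagonal, and in each block $(v_j^T\xi)_{j\in\mathcal A_i}$ takes all values, by Assumption 3(ii).

*Step 2: $w_k\approx0$.* Take a strictly positive $\mu\in\mathcal L$, and put $d=\mu-\lambda_\infty$. If $w\ge0$ is supported on $\mathcal I$, then

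$$c\|w\|\le d^Tw=d^TGEw\le C\|Ew\|_G=C(w^TEw)^{1/2}.$$

For $j\in\mathcal I$ we have $u_{k,j}\ge0$, so $w_k^Tu_k\ge0$. Multiply (22) by $w_k^T$ and average over $m\le k<2m$. By (21) and summation by parts, the average of $w_k^T\Lambda\delta_k$ is $O_{as}(\epsilon_m\|w_m\|)$. Hence $\|w_{2m}\|^2=O_{as}(\epsilon_m\|w_m\|)$.

Thus $X_m=\|w_m\|/\epsilon_m$ satisfies $X_{2m}^2=O_{as}(X_m)$. Such a sequence is bounded, so $w_k\approx0$.

*Step 3: the contradiction.* Fix $j\in\mathcal I$. By (22), the negative part of $\Lambda_j\delta_k$ is $\approx0$. Together with (21), this gives $\Lambda_j\delta_k\approx0$. Sum (13) over $m\le k<2m$, and multiply by $\Lambda_j$ on the left and $\Lambda_j^T$ on the right. Using (9), and (17) with unit weights, we get

$$\sum a_k\Lambda_j\Sigma(q_k)\Lambda_j^T=O_{as}\big(\log m+\sqrt{ma_m}\log m+m\epsilon_m\sqrt{a_m\log m}\big)=o(ma_m).$$

This contradicts $\Lambda_j\Sigma\Lambda_j^T>0$. ∎

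### C. Averaging

**Proof of Theorem 5:** We use the decomposition of Polyak and Juditsky [20], with the varying matrix $R_k=J_kD_k^{-1}$. By Lemma 6(c) and (12),

$$p_k^i=R_k\langle M_{k+1}\rangle-R_ka_k^{-1}(\delta_{k+1}-\delta_k)+O(\omega_k).$$

Since $R_k\to R$ a.s., the martingale central limit theorem gives the stated limit for the first term. By (16) and $\beta<2\alpha-1$, we have $\sum_{k<m}\mathbb E\omega_k=o(\sqrt m)$.

It remains to treat the middle term. The set $z(\mathcal L)$ lies in a translate of $\Phi\mathcal L_0$. Thus $\lambda_k$ is a Lipschitz function of the projection of $\zeta_k$ onto $\Phi\mathcal L_0$, and (11) gives

$$\|R_{k+1}-R_k\|\le Cb_k(\|\gamma_k\|+\rho_k^2).$$

By summation by parts and (9), the middle terms sum to

$$O_{as}\big(\sqrt{\log m}\big)\Big(m^{\alpha/2}+\sum_{k<m}a_k^{-1/2}b_k(\|\gamma_k\|+\rho_k^2)\Big).$$

By (16), a block $l\le k<2l$ contributes at most $C(l^{(1-\beta)/2}+l^{1-\alpha/2-\beta})$ to the mean of the last sum. All these exponents are below $1/2$, so the expression is $o(\sqrt m)$ in probability.

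Finally, for $\theta=1$ the identity $\Pi D=KJ$ gives $R=K^\dagger$. ∎

**Corollary 11 (Redundant constraints).** *Let $\theta=1$ and $(1-\alpha)/2<\beta<2\alpha-1$. Suppose that a subfamily of the $g_j$ with independent gradients already describes $\mathcal X$ near $p^*$. Let $\mu$ be the multiplier supported on this subfamily, and put $K_\star=K(\mu)$.*

*(a) If $\alpha+\beta\le1$, the covariance in Theorem 5 is $K_\star^\dagger\Sigma(K_\star^\dagger)^T$.*

*(b) If $\alpha/2+\beta>1$, $B$ is symmetric, and $A$ is not constant on $\mathcal L$, then the covariance a.s. has a strictly larger determinant on $\mathcal T$ than the one in (a).*

The covariance in (a) is that of averaged SA with pooled samples and exact projection onto $\mathcal X$. For independent samples it is locally minimax optimal [8, 9]. The agents attain it without knowing which constraints are redundant.

*Proof.* The gradients of the subfamily generate $N_{\mathcal X}(p^*)$, which contains $\nu$ and every $v_j$. Hence $\mu$ exists, and $\mathcal T$ is the tangent space of the manifold on which the subfamily vanishes.

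Given $u\in\mathcal T$, take a curve $\varphi$ in this manifold with $\varphi(0)=p^*$ and $\varphi'(0)=u$. It lies in $\mathcal X$ for small $t$. So for $\lambda\in\mathcal L$,

$$0\ge\sum_j(\lambda_j-\mu_j)g_j(\varphi(t))=\tfrac12t^2u^T\big(A(\lambda)-A(\mu)\big)u+o(t^2).$$

Thus $A(\mu)$ is the greatest element of $A(\mathcal L)$, and Theorem 3(ii) gives (a).

In (b), the linear function $\operatorname{tr}A$ is nonconstant on $\mathcal L$. By Theorem 4(iii), $\lambda_\infty$ lies in the relative interior of $\mathcal L$, so it does not maximize $\operatorname{tr}A$. Therefore $K(\lambda_\infty)\preceq K_\star$ and $K(\lambda_\infty)\ne K_\star$. The determinant of the covariance on $\mathcal T$ is $\det\Sigma_{\mathcal T}/(\det K)^2$, which proves (b). ∎

We do not claim that the boundary $\alpha/2+\beta=1$ is sharp. When $\theta=1$, $B$ is nonsymmetric and there is no greatest element, we prove the limit dynamics (4) but no selection rule.

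## 4 Stability

**Theorem 12.** *The sequences $y_k,z_k,\zeta_k,s_k$ are $O(1)$, and $y_k^\perp=O(a_k)$.*

*Proof.* The $p_k$ are bounded by compactness, so (6) and $\chi<1$ bound $s_k$. Assumption 2(i) gives

$$\langle h(q_k)\rangle=H\big((1-\theta)\langle y_k\rangle\big)+O(1+\|y_k^\perp\|),\qquad u^TH\big((1-\theta)u\big)\le C\|u\| .$$

It follows from (2) that

$$\|\langle y_{k+1}\rangle\|^2\le(1-a_k)\|\langle y_k\rangle\|^2+Ca_k(1+\|y_k^\perp\|^2)+Ca_k^2(1+\|y_k\|^2),$$

$$\|y_{k+1}^\perp\|^2\le\chi\|y_k^\perp\|^2+Ca_k^2(1+\|y_k\|^2).$$

Adding these gives $\|y_{k+1}\|^2\le(1-a_k/2)\|y_k\|^2+Ca_k$ for large $k$. So $y_k$ is bounded. The second inequality then gives $y_k^\perp=O(a_k)$.

Let $\mathcal X$ contain the ball of center $u_0$ and radius $\varepsilon_2>0$. With $r_k=y_k+z_k$, the projection inequality gives

$$(r_k^i-p_k^i)^T(p_k^i-u_0)\ge\varepsilon_2\|r_k^i-p_k^i\| .$$

Since $\langle\zeta_k\rangle=0$ and $\zeta_k-(r_k-p_k)$ is bounded,

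$$p_k^\perp\cdot\zeta_k=(p_k-u_0)\cdot\zeta_k\ge c\|\zeta_k\|-C .$$

By (6), $\|\zeta_{k+1}\|^2\le\|\zeta_k\|^2-b_k(c\|\zeta_k\|-C)$ for large $k$. The increments of $\zeta_k$ are bounded, so $\zeta_k$ and $z_k$ are bounded. ∎

## 5 Examples

In both examples $\theta=1$.

*A. A disc inside squares:* Agent 1 holds the unit disc in $\mathbb R^2$, and the other $N-1\ge1$ agents hold $[-1,1]^2$. Let $e=(0,1)$ and $H(u)=(1+\kappa)e-\kappa u$, so that $p^*=\nu=e$. Take $g_1=(\|u\|^2-1)/2$, and $g_j=u_2-1$ for $j>1$.

Then $\mathcal L$ is the unit simplex, and $A(\lambda)=\lambda_1$ on the tangent line. The limiting variance in Theorem 5 is $\Sigma_{11}/(\kappa+\lim_k\lambda_{k,1})^2$.

- For $(\alpha,\beta)=(3/4,1/4)$, we have $\lambda_{k,1}\to1$ a.s. from every start, and the variance is optimal.
- For $(\alpha,\beta)=(0.95,0.7)$, the exponents used in the experiments of [1], the variance is a.s. strictly larger, from every start.

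In the second case, start from $y_{k_0}=y^*$ and $z_{k_0}=0$, which corresponds to $\lambda_1=1/N$. By Theorem 4(ii), the ratio of the two variances tends in probability to $\big((\kappa+1)/(\kappa+1/N)\big)^2$ as $k_0\to\infty$. For small $\kappa$ this is close to $N^2$, although the squares do not change the feasible set.

*B. Two crossed cylinders:* Let $\mathcal X_i=\{u\in[-2,2]^3:u_i^2+u_3^2\le1\}$ for $i=1,2$, with $g_i=(u_i^2+u_3^2-1)/2$. Let $H(u)=(0,0,2)-u$ and $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2,\sigma_3^2)$. Neither constraint is redundant.

Here $\mathcal L$ is the unit simplex and $A(\lambda)=\operatorname{diag}(\lambda_1,\lambda_2,0)$. If $\alpha+\beta\le1$, the selected multiplier minimizes $\sigma_1^2/(1+\lambda_1)+\sigma_2^2/(1+\lambda_2)$. Therefore

$$\lambda_{k,1}\ \longrightarrow\ P_{[0,1]}\Big(\frac{2\sigma_1-\sigma_2}{\sigma_1+\sigma_2}\Big)\qquad\text{a.s.}$$

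The agent whose set is curved in the noisier direction receives the larger multiplier.

## Appendix

**Proof of Lemma 6:** If $\|p\|>\varepsilon_0$, all claims hold by boundedness, since $\rho$ and $\omega$ are then bounded below. So assume (7). For $j\in\mathcal A_i$, Taylor's formula gives

$$v_j^Tp^i=-\gamma_j-\tfrac12(p^i)^TS_jp^i+O(\|p\|^3).\tag{23}$$

(a) By (7), $r=\Phi\hat\lambda+O(\|p\|)$. Averaging gives $\sum_j\hat\lambda_jv_j-\nu=\delta+O(\|p\|)$, and Hoffman's bound gives the first claim.

Next, $\Psi(r)=\frac12\|p\|^2+(r-p)\cdot p$. The last term is nonnegative because $0\in\mathcal X$. It equals $\sum_i\sum_{j\in\mathcal A_i}\hat\lambda_j\nabla g_j(p^i)^Tp^i$, which is $O(\|p\|^2)$ by (23) and $\hat\lambda_j\gamma_j=0$.

(b) We have $p\cdot\Phi d=\sum_i\sum_{j\in\mathcal A_i}d_jv_j^Tp^i$. Now apply (23).

(c) Since $\gamma=O(\|p\|)$, we have $\omega=O(\rho)$. Since $\Phi$ is injective, $\hat\lambda-\lambda=O(\rho)$.

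By (23), $v_j^T\langle p\rangle=O(\omega)$ for all $j$. Hence $p=u+O(\omega)$, where $u=\Pi\langle p\rangle$. Insert $\nabla g_j(p^i)=v_j+S_jp^i+O(\rho^2)$ into (7), average over $i$, and apply $\Pi$. This gives

$$\Pi\delta=u+A(\lambda)u+O(\omega),$$

and so $p=J\delta+O(\omega)$.

Finally, multiply (23) by $\lambda_j-\mu_j$ and sum over $j$. The last claim follows from

$$\lambda^T\gamma=(\lambda-\hat\lambda)^T\gamma=O(\rho\omega),\qquad (p^i)^TS_jp^i=\delta^TJS_jJ\delta+O(\rho\omega).\qquad∎$$
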